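# CONVERGENCE OF THE ANALYTIC CENTER ESTIMATE: A PROOF BY ONE IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a linear regression with bounded regressors and noise bounded strictly below the barrier level, Bai, Fu, Tempo and Ye bounded the error of the *analytic center* estimate under weak persistent excitation. They also gave a necessary and sufficient condition for its convergence. In this paper, we derive their theorem, with the same hypotheses and constant, from one identity between rational functions. The identity turns the equation defining the center into an exact linear equation for the error, from which the bound, the convergence and the converse are read off. The same argument gives a corrected form of their result on mixed analytic center and least squares estimates, in which the excitation condition is imposed on the weighted regressors.

## 1. INTRODUCTION

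The least squares estimate is easy to analyze because its error solves a linear equation. The **analytic center** estimate of Bai, Ye and Tempo [3] has the advantage of respecting a known noise bound, but it is defined by a nonlinear equation. To describe it, consider the system

$$y_i=q_i^T\theta+v_i,\qquad i=1,2,\ldots \tag{1.1}$$

with unknown parameter $\theta\in\mathbf R^m$, regressor $q_i\in\mathbf R^m$ and noise $v_i\in\mathbf R$. As in [1], we assume throughout that

$$\|q_i\|\le\alpha,\qquad |v_i|\le\bar v<1. \tag{1.2}$$

Vector norms are Euclidean and matrix norms are spectral. The analytic center $\theta_n^a$ minimizes

$$f_n(\hat\theta)=-\frac1n\sum_{i=1}^n\ln\bigl(1-(y_i-q_i^T\hat\theta)^2\bigr) \tag{1.3}$$

over the open membership set $\Omega_n=\{\hat\theta:|y_i-q_i^T\hat\theta|<1,\ i\le n\}$, which contains $\theta$.

A minimizer exists, since the residual vector ranges over an affine slice of the cube $(-1,1)^n$ and the objective tends to infinity at the boundary of the cube. By strict convexity it is unique when $q_1,\ldots,q_n$ span $\mathbf R^m$. Otherwise $\theta_n^a$ denotes any minimizer.

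The earlier work is as follows. The convergence theorem is Theorem 2.2 of Bai, Fu, Tempo and Ye [1], who describe its proof as lengthy and defer it to a full version. Their journal paper on the subject is [2]. We have not had access to the text of [2], so we cannot compare the two arguments line by line. Knight [5] later studied the asymptotic distribution of the estimate. Linearizing an estimating equation between the estimate and the true parameter is a classical device in statistics. Kuchibhotla [6, Theorem 3.1] gives a deterministic version with two-sided error bounds, assuming that the Hessians vary little on a ball around the true parameter.

Our observation is that for the function (1.3) the linearization can be written out exactly. Its coefficient is a sum of three nonnegative terms, and the first term is the weight that appears in the bound of [1]. Hence no remainder has to be estimated, and the center need not first be located near $\theta$.

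The paper is arranged as follows. Section 2 contains the complete proof, which uses no result from the references. Section 3 applies the same identity to the mixed estimate of [1]. Section 4 shows by examples that the constant in the bound is sharp and that the statement on the mixed estimate in [1] needs two corrections.

## 2. CONVERGENCE ANALYSIS

Write

$$e_n=\theta_n^a-\theta,\qquad g_n=\frac1n\sum_{i=1}^n\frac{2v_i}{1-v_i^2}\,q_i,\qquad H_n=\frac1n\sum_{i=1}^n\frac{q_iq_i^T}{1-v_i^2}.$$

The two conditions of [1] are the following.

**Condition 1** (weak persistent excitation)**:** For some $\beta>0$ and $n_0$, we have $\frac1n\sum_{i=1}^nq_iq_i^T\ge\beta I$ whenever $n\ge n_0$.

**Condition 2:** $g_n\to0$ as $n\to\infty$.

For $|v|,|r|<1$, define

$$d(v,r)=\frac{2(1+vr)}{(1-v^2)(1-r^2)}=\frac1{1-v^2}+\frac1{1-r^2}+\frac{(v+r)^2}{(1-v^2)(1-r^2)}. \tag{2.4}$$

The two expressions agree because $2+2vr=(1-r^2)+(1-v^2)+(v+r)^2$. Since $v(1-r^2)-r(1-v^2)=(1+vr)(v-r)$, we have the identity

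$$\frac{2v}{1-v^2}-\frac{2r}{1-r^2}=d(v,r)\,(v-r). \tag{2.5}$$

The first theorem below is the linear equation for the error. The second is the main theorem of [1].

**Theorem 2.1** *Let $r_i=y_i-q_i^T\theta_n^a$ for $i\le n$. Then*

$$g_n=M_ne_n,\qquad\text{where}\quad M_n=\frac1n\sum_{i=1}^nd(v_i,r_i)\,q_iq_i^T\ \ge\ H_n. \tag{2.6}$$

**Proof:** As $\Omega_n$ is open, the gradient of $f_n$ vanishes at $\theta_n^a$:

$$\frac1n\sum_{i=1}^n\frac{2r_i}{1-r_i^2}\,q_i=0. \tag{2.7}$$

Subtract this from $g_n$ and apply (2.5) with $v_i-r_i=q_i^Te_n$. The result is $g_n=M_ne_n$. Keeping only the first of the three terms in (2.4) gives $M_n\ge H_n$. ∎

**Theorem 2.2** *Under Condition 1, for all $n\ge n_0$,*

$$\|\theta_n^a-\theta\|\le\left\|\left(\frac1n\sum_{i=1}^n\frac{q_iq_i^T}{1-v_i^2}\right)^{-1}\right\|\cdot\left\|\frac1n\sum_{i=1}^n\frac{2v_i}{1-v_i^2}\,q_i\right\|. \tag{2.8}$$

*Conditions 1 and 2 together imply $\theta_n^a\to\theta$. Conversely, $\theta_n^a\to\theta$ implies Condition 2, whether or not Condition 1 holds.*

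**Proof:** Under Condition 1, $M_n\ge H_n\ge\beta I$ for $n\ge n_0$. Comparing smallest eigenvalues,

$$\|e_n\|=\|M_n^{-1}g_n\|\le\|H_n^{-1}\|\,\|g_n\|\le\|g_n\|/\beta .$$

This proves (2.8) and the convergence.

Conversely, let $e_n\to0$ and fix $\rho\in(\bar v,1)$. For large $n$ we have $|r_i|\le\bar v+\alpha\|e_n\|\le\rho$ for every $i\le n$, so $d(v_i,r_i)\le4/(1-\rho^2)^2$. Thus $M_n$ stays bounded, and $g_n=M_ne_n\to0$. ∎

This completes the proof of the main theorem. Nothing below is needed for it.

**Remark 2.1** *Under Condition 1 and for $n\ge n_0$, equation (2.6) shows that $\theta_n^a=\theta$ exactly when $g_n=0$, which is Theorem 2.1 of [1]. It also determines the size of the error up to constants:*

$$\frac{(1-\bar v)^2}{2\alpha^2}\,\|g_n\|\le\|\theta_n^a-\theta\|\le\frac1{2\beta}\,\|g_n\|. \tag{2.9}$$

*The upper bound holds because $d\ge2$ by (2.4). For the lower bound, take the inner product of (2.7) with $e_n$, a standard step for analytic centers [4, Section 8.5]. This gives $\sum_i r_i(v_i-r_i)/(1-r_i^2)=0$, that is,*

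$$\frac1n\sum_{i=1}^n\frac{1-v_ir_i}{1-r_i^2}=1.$$

*Since $|v_ir_i|\le\bar v$, the first expression in (2.4) gives*

$$d(v_i,r_i)\le\frac{2}{(1-\bar v)^2}\cdot\frac{1-v_ir_i}{1-r_i^2}.$$

*Hence $\|M_n\|\le2\alpha^2/(1-\bar v)^2$, and (2.9) follows.*

## 3. THE MIXED ESTIMATE

Given weights $w^a_{i,n},w^{LS}_{i,n}\in[0,1]$, a mixed center $\theta_n^m$ in the sense of [1] is a minimizer of

$$\sum_{i=1}^n\Bigl\{-w^a_{i,n}\ln\bigl(1-(y_i-q_i^T\hat\theta)^2\bigr)+w^{LS}_{i,n}(y_i-q_i^T\hat\theta)^2\Bigr\}. \tag{3.10}$$

When $w^a_{i,n}=0$, the $i$th logarithm and its constraint are omitted. Put

$$c_{i,n}=\frac{w^a_{i,n}}{1-v_i^2}+w^{LS}_{i,n},\qquad\tilde g_n=\frac2n\sum_{i=1}^nc_{i,n}v_iq_i,\qquad\tilde H_n=\frac1n\sum_{i=1}^nc_{i,n}q_iq_i^T.$$

We use a weighted form of Condition 1.

**Condition 3:** For some $\gamma>0$ and all large $n$, we have $\frac1n\sum_{i=1}^n(w^a_{i,n}+w^{LS}_{i,n})\,q_iq_i^T\ge\gamma I$.

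**Theorem 3.1** *Whenever $\tilde H_n$ is invertible,*

$$\|\theta_n^m-\theta\|\le\|\tilde H_n^{-1}\|\,\|\tilde g_n\|. \tag{3.11}$$

*If Condition 3 holds and $\tilde g_n\to0$, then $\theta_n^m\to\theta$. Conversely, $\theta_n^m\to\theta$ implies $\tilde g_n\to0$.*

**Proof:** Let $r_i=y_i-q_i^T\theta_n^m$. The gradient of (3.10) vanishes at $\theta_n^m$, so

$$\frac1n\sum_{i=1}^n\Bigl(w^a_{i,n}\frac{2r_i}{1-r_i^2}+2w^{LS}_{i,n}r_i\Bigr)q_i=0,$$

where terms with a zero weight are omitted. Subtracting this from $\tilde g_n$ and using (2.5) gives

$$\tilde g_n=\tilde M_n(\theta_n^m-\theta),\qquad\tilde M_n=\frac1n\sum_{i=1}^n\bigl(w^a_{i,n}d(v_i,r_i)+2w^{LS}_{i,n}\bigr)q_iq_i^T\ge\tilde H_n.$$

This yields (3.11). Under Condition 3, $\tilde H_n\ge\gamma I$ for large $n$, which yields the convergence. If $\theta_n^m\to\theta$, then for large $n$ all $|r_i|\le\rho<1$ as in Theorem 2.2. Hence $\tilde M_n$ stays bounded and $\tilde g_n\to0$. ∎

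**Remark 3.1** *Theorem 3.1 of [1] differs from this in two ways. It has $w^{LS}_{i,n}$ where $\tilde g_n$ has $2w^{LS}_{i,n}$. Also, instead of our Condition 3, it assumes Condition 1 and a positive lower bound on the average weight. The second and third examples below show that each difference makes the statement printed in [1] fail.*

## 4. EXAMPLES

All three examples have $m=1$.

First, the factor 2 in (2.8) cannot be replaced by a smaller constant valid for all $\bar v<1$. Take $n=N+1$ and $q_1=1$, and for $i\ge2$ take $q_i=1/8$ and $r_i=1/2$. Define $r_1\in(-1,0)$ by $2r_1/(1-r_1^2)=-N/6$, so that (2.7) holds. Choose $v_1\in(0,1)$, and put $e=v_1-r_1$ and $v_i=1/2+e/8<3/4$ for $i\ge2$. The residuals at $\theta+e$ are then the $r_i$, so $\theta+e$ is the analytic center.

By (2.6), the right side of (2.8) divided by the left side equals $M_n/H_n$. As $v_1\to1$, the terms with $i=1$ dominate and this ratio tends to $2/(1-r_1)$. That limit tends to 1 as $N\to\infty$.

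Second, let $q_i=1$, and let $(w^a_{i,n},w^{LS}_{i,n},v_i)$ be $(1,0,1/3)$ for odd $i$ and $(0,1,-3/4)$ for even $i$. For even $n$, the bound printed in [1] is zero, because $2v_1/(1-v_1^2)+v_2=0$. However, $\tilde g_n=-3/8$, so $\theta$ is not a stationary point of (3.10) and $\theta_n^m\ne\theta$.

Third, let $q_i=1$ for odd $i$ and $q_i=0$ for even $i$, with $v_i=1/2$ and $w^a_{i,n}=0$ throughout. Let $w^{LS}_{i,n}$ be 1 if $i=1$ or $i$ is even, and 0 otherwise. Condition 1 holds, the average weight is at least $1/2$, and $\tilde g_n=1/n\to0$. Yet $\theta_n^m=\theta+1/2$ for every $n$. Thus excitation of the unweighted regressors is not sufficient for the mixed estimate.
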